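# A Short Proof That Gaussian Echo State Networks Converge to Recursive Kernels

Claude

*Autonomous unpublished manuscript*

Hermans and Schrauwen (2012) identified the infinite-size limit of an echo state network with a recursive kernel. The known proofs for a network that reuses its weights condition on the past of the network, and they need a separate argument for singular Gram matrices. In this letter, we give a proof that consists of a rotation, the law of large numbers, and a compactness argument. We assume independent gaussian weights, a zero initial state, and a fixed number of time steps. The activation function must grow more slowly than every $e^{\varepsilon z^2}$, and be either continuous or nonzero and almost everywhere continuous. Convergence then holds almost surely, at every weight scale, for all five kernels listed in the original work. For bounded inputs and Lipschitz activation functions in the stable regime, we also reach the kernel with infinite history, by letting the number of time steps grow sublinearly with the network size.

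## 1 Introduction

An echo state network (ESN) is a recurrent network whose weights are drawn at random and then left alone, so that only a linear readout is trained (Jaeger, 2001). With ridge regression, this readout sees the network only through inner products of hidden states. For a feedforward layer, such inner products are averages of independent terms, and they tend to a kernel as the layer grows (Neal, 1996; Williams, 1998; Cho & Saul, 2010).

Hermans and Schrauwen (2012) carried this picture over to time series. Their central result is that the infinite ESN has a kernel obtained by feeding the feedforward kernel back into itself, and that finite ESNs approximate it. They do not state it as a formal theorem. They derive the recursion, and they support the approximation by viewing the neurons as Monte Carlo samples. That view leaves a gap: after one time step, the state depends on the very weights that are being averaged over.

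The gap has been addressed in several ways. Dong, Ohana, Rafayelyan, and Krzakala (2020) prove convergence for a network whose weights are redrawn at every step. Yang (2019) treats fixed weights within his theory of tensor programs, using the gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Agazzi, Mosig García, and Trevisan (2026) add rates for Lipschitz activation functions. Both proofs for fixed weights regress each new preactivation on the earlier ones and follow the regression coefficients to their limits. Both must therefore deal with Gram matrices that cannot be inverted. For a related class of iterations, Reeves (2025) gives a coupling proof that assumes Lipschitz functions and a positive definite limiting covariance.

Our proof follows no coefficients. After a rotation, $T$ steps of the ESN on two time series become exactly a feedforward layer with $2T$ inputs and independent gaussian weights. The inputs of this layer depend on its weights in a complicated way. However, they lie in a space of fixed dimension, so subsequences of them converge, and the kernel depends only on their inner products.

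The rotation is not new: it is the Householder construction of Lu (2021). The closest analysis we know is that of Li and Wei (2022), who expand the iterates of approximate message passing in independent gaussian vectors with dependent coefficients, and then control the resulting errors quantitatively. Our contribution is the observation that, for the recursive kernel, compactness makes any such control unnecessary.

Sections 2 and 3 introduce the finite network and the feedforward kernels. Section 4 states and proves the limit theorem. Section 5 turns to stability and infinite input histories, and section 6 to the trained readout. We conclude in section 7.

## 2 Echo State Networks

We call a matrix *standard gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Consider $N$ neurons driven by a deterministic time series $x(1),x(2),\ldots\in\mathbb R^d$. We collect the input, bias, and recurrent weights in one standard gaussian matrix $W$ of size $N\times D$, with $D=d+1+N$. The same $W$ is used at all times and for all series. Starting from $a_0(x)=0$, the state evolves as

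$$
u_n(x)=\Big[\sigma_i x(n)\,\Big|\,\sigma_b\,\Big|\,\frac{\sigma}{\sqrt N}\,a_{n-1}(x)\Big],\qquad a_n(x)=f\big(Wu_n(x),\|u_n(x)\|\big). \tag{2.1}
$$

Here the bars denote concatenation, $\sigma_i,\sigma_b\ge0$ and $\sigma>0$ are scaling parameters, and $f$ acts on each entry of $Wu_n(x)$. In an ordinary ESN, $f(z,r)$ depends on $z$ alone. We allow the second argument because it brings in polynomial and radial basis function neurons at no cost. The kernel of the finite network is

$$
\kappa^N_n(x,y)=\frac1N\,a_n(x)\cdot a_n(y). \tag{2.2}
$$

We make two assumptions on the Borel function $f:\mathbb R\times[0,\infty)\to\mathbb R$:

- **Growth.** For all $R,\varepsilon>0$, there is a $C$ such that $|f(z,r)|\le Ce^{\varepsilon z^2}$ for all $z$ and all $r\le R$.
- **Regularity.** Either $f$ is continuous, or for every $r>0$ it is continuous at $(z,r)$ for almost every $z$ and $f(\cdot,r)$ is not almost everywhere zero.

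The second alternative admits threshold neurons.

## 3 Infinite Neural Networks

For a standard gaussian vector $w$, the kernel of an infinite feedforward layer is

$$
k(u,v)=\mathbb E\big[f(w\cdot u,\|u\|)\,f(w\cdot v,\|v\|)\big]=F(u\cdot u,\;u\cdot v,\;v\cdot v). \tag{3.1}
$$

The function $F$ exists because the law of $(w\cdot u,w\cdot v)$ is fixed by these three inner products. In particular, $F$ is the same in every dimension.

Each kernel listed by Hermans and Schrauwen (2012) has this form, with an $f$ that meets our assumptions:

- **Linear kernel.** The choice $f=z$ gives $k=u\cdot v$.
- **Polynomial kernel.** Let $\mathrm{He}_\nu$ be the monic Hermite polynomial of degree $\nu$. Then $f=r^\nu\mathrm{He}_\nu(z/r)/\sqrt{\nu!}$ is a polynomial in $z$ and $r$. It gives $k=(u\cdot v)^\nu$, by the classical identity $\mathbb E[\mathrm{He}_\nu(X)\mathrm{He}_\nu(Y)]=\nu!\,(\mathbb E XY)^\nu$ for jointly gaussian standard variables.
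- **Gaussian kernel.** The choice $f=e^{z-r^2}$ gives $k=e^{-\|u-v\|^2/2}$, as in Choromanski et al. (2021). This is a radial basis function neuron, since $e^{w\cdot u-\|u\|^2}=e^{\|w\|^2/4}e^{-\|u-w/2\|^2}$. In equation 3.1, the two prefactors turn the gaussian density into a flat prior on the centers.
- **Arcsine kernel.** The choice $f=\operatorname{erf}(z)$ gives $k=\frac2\pi\arcsin\big(2u\cdot v/\sqrt{(1+2\|u\|^2)(1+2\|v\|^2)}\big)$ (Williams, 1998).
- **Rectifier kernels.** The choice $f=\sqrt2\,z^\nu\,\mathbf 1_{z>0}$ gives the kernels of Cho and Saul (2010) for $\nu=0,1,2,\ldots$.

## 4 Recursive Kernels

**4.1 Definition and Main Theorem.** The recursive kernel is defined by $\kappa_0=0$ and

$$
\begin{aligned}
s_n(x,y)&=\sigma_i^2\,x(n)\cdot y(n)+\sigma_b^2+\sigma^2\kappa_{n-1}(x,y),\\
\kappa_n(x,y)&=F\big(s_n(x,x),\,s_n(x,y),\,s_n(y,y)\big).
\end{aligned} \tag{4.1}
$$

For the examples above, these are the recursions in section 4.2 of Hermans and Schrauwen (2012). For the gaussian kernel, their scaling parameters are the reciprocals of ours.

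Equation 4.1 describes an actual infinite network. Let $\zeta_1,\zeta_2,\ldots$ be independent standard gaussian variables, and let $H$ be the Hilbert space of their square-integrable functions. Choose an orthonormal basis $(e_j)$ of $\mathbb R^{d+1}\oplus H$, and put $w\cdot u=\sum_j\zeta_j\langle e_j,u\rangle$. The map $\Phi(u)=f(w\cdot u,\|u\|)$ takes values in $H$ and satisfies $\langle\Phi(u),\Phi(v)\rangle=k(u,v)$. Define states by

$$
\Phi_0(x)=0,\qquad \Phi_n(x)=\Phi\big([\sigma_i x(n)\,|\,\sigma_b\,|\,\sigma\Phi_{n-1}(x)]\big). \tag{4.2}
$$

Inner products add under concatenation, so $\langle\Phi_n(x),\Phi_n(y)\rangle=\kappa_n(x,y)$ by induction. This is the derivation of Hermans and Schrauwen, and it works for any feature map whose kernel depends only on norms and inner products. The substantial claim is that finite networks approach this infinite one.

**Theorem 1.** *Let $f$ satisfy the growth and regularity assumptions of section 2. For the gaussian network of equation 2.1, any time series $x,y$, and any fixed $n$,*

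$$
\lim_{N\to\infty}\kappa_n^N(x,y)=\kappa_n(x,y)\qquad\text{almost surely.}
$$

No relation between the weight matrices for different $N$ is assumed.

**4.2 Rotating the Weights.** We first show that a network running for a short time uses only a few directions of its weight matrix.

**Lemma 1** (after Lu, 2021). *Let $W$ be an $N\times D$ standard gaussian matrix, and let $m\le D$. Let $u_1,\ldots,u_m\in\mathbb R^D$, where $u_1$ is constant and each later $u_j$ is a Borel function of $Wu_1,\ldots,Wu_{j-1}$. Then there are an $N\times m$ standard gaussian matrix $G$ and random vectors $p_1,\ldots,p_m\in\mathbb R^m$ such that, for all $j$ and $l$,*

$$
Wu_j=Gp_j,\qquad p_j\cdot p_l=u_j\cdot u_l. \tag{4.3}
$$

**Proof.** We construct orthogonal matrices $Q_0=I,Q_1,\ldots,Q_m$ with three properties:

1. $WQ_j$ is standard gaussian.
2. $Q_j^{\mathsf T}u_1,\ldots,Q_j^{\mathsf T}u_j$ vanish beyond coordinate $j$.
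3. $Q_j$ is a function of the first $j$ columns of $WQ_j$.

Given $Q=Q_{j-1}$, write $WQ=[A\,|\,B]$, where $A$ has $j-1$ columns. By property 3, $A$ determines $Q$. By property 2, the products $Wu_l=[A\,|\,B]Q^{\mathsf T}u_l$ with $l<j$ do not involve $B$. Hence $A$ determines $u_1,Wu_1,u_2,\ldots,u_j$ in turn.

Let $O$ be the reflection that sends the last $D-j+1$ coordinates of $Q^{\mathsf T}u_j$ to a nonnegative multiple of the first unit vector, or the identity if they already have this form. Put $Q_j=Q\operatorname{diag}(I,O)$, so that $WQ_j=[A\,|\,BO]$ and properties 2 and 3 hold. Conditionally on $A$, the matrix $O$ is fixed and $B$ is standard gaussian, so $BO$ is standard gaussian too. This gives property 1.

Finally, let $G$ consist of the first $m$ columns of $WQ_m$, and let $p_j$ consist of the first $m$ coordinates of $Q_m^{\mathsf T}u_j$. ∎

**4.3 Proof of Theorem 1.** Fix a horizon $T$, put $m=2T$, and let $N\ge m$. Apply lemma 1 to $u_1(x),u_1(y),\ldots,u_T(x),u_T(y)$. Let $\mu_N$ be the empirical distribution of the $N$ rows of $G$, and let $\gamma$ be the standard gaussian distribution on $\mathbb R^m$.

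If $\int\varphi^4\,d\gamma<\infty$, then $\int\varphi\,d\mu_N-\int\varphi\,d\gamma$ has fourth moment $O(N^{-2})$. It therefore tends to 0 almost surely, by the Borel-Cantelli lemma. Taking for $\varphi$ the indicators of rational boxes and the function $e^{\|\xi\|^2/10}$, we find that almost surely

$$
\mu_N\to\gamma\ \text{ weakly},\qquad \sup_N\int e^{\|\xi\|^2/10}\,\mu_N(d\xi)<\infty. \tag{4.4}
$$

From here on, we fix one outcome of the weights for which equation 4.4 holds. By Skorokhod's representation theorem (Billingsley, 1999), an auxiliary probability space carries vectors $\xi_N\sim\mu_N$ and $\xi\sim\gamma$ with $\xi_N\to\xi$ almost surely. Probabilities and expectations below refer to that space.

We prove convergence for the pairs $(x,x)$, $(x,y)$, and $(y,y)$ together, by induction on $n\le T$. The case $n=0$ is trivial. For the step, let $p_N,q_N\in\mathbb R^m$ be the vectors that lemma 1 assigns to $u_n(x),u_n(y)$. Equation 4.3 gives the exact identity

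$$
\kappa_n^N(x,y)=\mathbb E X_N,\qquad X_N=f(\xi_N\cdot p_N,\|p_N\|)\,f(\xi_N\cdot q_N,\|q_N\|). \tag{4.5}
$$

Together with the induction hypothesis, it also gives

$$
(p_N\cdot p_N,\;p_N\cdot q_N,\;q_N\cdot q_N)\to\big(s_n(x,x),\,s_n(x,y),\,s_n(y,y)\big). \tag{4.6}
$$

In particular, $p_N$ and $q_N$ stay in a ball of some radius $R>0$. Every subsequence thus has a further subsequence along which $p_N\to p$ and $q_N\to q$. If $f$ is continuous, then along it,

$$
X_N\to f(\xi\cdot p,\|p\|)\,f(\xi\cdot q,\|q\|)\qquad\text{almost surely.} \tag{4.7}
$$

The growth assumption with $\varepsilon=1/(40R^2)$ yields $X_N^2\le C^4e^{\|\xi_N\|^2/10}$. By equation 4.4, the $X_N$ are bounded in $L^2$, so their expectations converge as well:

$$
\kappa_n^N(x,y)\to k(p,q)=F\big(s_n(x,x),s_n(x,y),s_n(y,y)\big)=\kappa_n(x,y).
$$

This limit does not depend on the subsequence, so the whole sequence converges. The pairs $(x,x)$ and $(y,y)$ are treated identically. This proves the theorem for continuous $f$.

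Under the second regularity alternative, only equation 4.7 needs checking, and we may consider each factor separately. If $p\ne0$, then $\xi\cdot p$ has a density, so $(\xi\cdot p,\|p\|)$ is almost surely a continuity point of $f$. If $p=0$, then $s_n(x,x)=0$. We claim that this forces $u_n(x)=0$ for every $N$, so that the factor is constant.

Indeed, $s_n(x,x)=0$ means that $\sigma_ix(n)$, $\sigma_b$, and $\kappa_{n-1}(x,x)$ all vanish, which settles $n=1$. For $n>1$, we have $0=\kappa_{n-1}(x,x)=\mathbb E f(r\zeta,r)^2$, with $\zeta$ standard gaussian and $r^2=s_{n-1}(x,x)$. By regularity, $r=0$ and $f(0,0)=0$. Induction gives $u_{n-1}(x)=0$, hence $a_{n-1}(x)=0$ and $u_n(x)=0$. ∎

**4.4 Comparison with Earlier Proofs.** The proofs of Yang (2019) and Agazzi et al. (2026) rest on three ingredients:

1. A formula for the conditional law of each new preactivation, in terms of the inverse or pseudoinverse of the Gram matrix of earlier states.
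2. A reduction showing that linear dependencies in the limit can be removed at finite size.
3. Estimates that carry the convergence through the conditional means and variances.

Specializing to a plain ESN does not remove these ingredients. Singular Gram matrices already occur for linear neurons, or for two series with a common beginning.

In our proof, lemma 1 replaces the first ingredient, and the other two are absent. We invert no matrix and distinguish no ranks. The law of large numbers is applied once, to independent gaussian rows, before the induction starts. The induction itself carries only the three numbers in equation 4.6.

The earlier theorems do give more in other directions. Both cover general architectures, Yang allows measurable activation functions with no continuity at all, and Agazzi et al. obtain a rate.

## 5 Stability Analysis

Theorem 1 concerns a finite recursion depth, which is how recursive kernels are computed in practice. In the stable regime, the kernel can also be defined on an infinite past.

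**5.1 Fading Memory.** If $f$ depends only on $z$ and is $L$-Lipschitz, then

$$
\|\Phi(u)-\Phi(v)\|^2\le L^2\,\mathbb E\big(w\cdot(u-v)\big)^2=L^2\|u-v\|^2. \tag{5.1}
$$

For the gaussian kernel, the same bound holds with $L=1$, because $2-2e^{-t/2}\le t$. In either case, the update in equation 4.2 is Lipschitz in the state with constant $\rho=\sigma L$, whatever the input.

When $\rho<1$, we can use the usual contraction argument for ESNs (Jaeger, 2001). Under zero input, all initial states tend to one fixed point, and the kernel converges with them. This recovers both stability conditions of Hermans and Schrauwen: $\sigma<\sqrt\pi/2$ for the arcsine kernel and, in our parameterization, $\sigma<1$ for the gaussian kernel. For a further study of stability, see Dong, Börve, Rafayelyan, and Unser (2022).

Now let $\rho<1$, and let $x$ and $y$ be bounded series indexed by $n\le0$. Let $c$ bound the norms of $[\sigma_ix(n)\,|\,\sigma_b]$ and $[\sigma_iy(n)\,|\,\sigma_b]$. A *run of depth $\tau$* starts from the zero state at time $-\tau$ and ends at time 0. We write $\kappa^{(\tau)}$ and $\kappa^{N,(\tau)}$ for the resulting infinite and finite kernels.

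All states of the infinite network have norm at most $B_0=(\|\Phi(0)\|+Lc)/(1-\rho)$. A run of depth $\tau$ and any deeper run on the same series therefore end within $B_0\rho^\tau$ of each other. Hence $\kappa^{(\infty)}(x,y)=\lim_{\tau\to\infty}\kappa^{(\tau)}(x,y)$ exists.

**5.2 Growing Recursion Depth.** The recurrent weight matrix of the finite network has operator norm close to $2\sigma$, so the same contraction argument would seem to need $\rho<1/2$. Lemma 1 removes the factor 2. (Depth and width limits for a constant input are studied by Gao, Huo, Liu, and Gao, 2023.)

**Theorem 2.** *Let $f$ depend only on $z$ and be $L$-Lipschitz, with $\rho=\sigma L<1$, and let $x,y$ be bounded. If $\tau_N\to\infty$ and $\tau_N/N\to0$, then $\kappa^{N,(\tau_N)}(x,y)\to\kappa^{(\infty)}(x,y)$ almost surely.*

**Proof.** Fix $\tau$, and fix $\theta>1$ with $\theta\rho<1$. For large $N$, apply lemma 1 to the $m=2(\tau_N+\tau)$ vectors $u_n$ that occur in the runs of depths $\tau_N$ and $\tau$ on $x$ and $y$. An $N\times m$ standard gaussian matrix satisfies

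$$
\mathbb P\big(\|G\|>\sqrt N+\sqrt m+t\big)\le e^{-t^2/2}
$$

for all $t\geq0$ (Davidson & Szarek, 2001). Taking $t=N^{1/4}$ shows that, almost surely, $\|G\|\le\theta\sqrt N$ for all large $N$. By equation 4.3, we then have $\|Wu\|\le\theta\sqrt N\|u\|$ on the span of these $m$ vectors.

Write $b_n=a_n/\sqrt N$. In each run,

$$
\|b_n\|\le|f(0)|+\theta Lc+\theta\rho\|b_{n-1}\|,
$$

so $\|b_n\|\le B_1=(|f(0)|+\theta Lc)/(1-\theta\rho)$. The two runs on the same series satisfy $\|b_n-b_n'\|\le\theta\rho\|b_{n-1}-b'_{n-1}\|$ for $n>-\tau$. It follows that

$$
\big|\kappa^{N,(\tau_N)}(x,y)-\kappa^{N,(\tau)}(x,y)\big|\le2B_1^2(\theta\rho)^\tau .
$$

Let $N\to\infty$, using theorem 1 for the depth $\tau$, and then let $\tau\to\infty$. ∎

## 6 Recurrent Kernel Machines

**6.1 The Trained Readout.** Fix finitely many training series with targets $h$, a test series, a recursion depth, and a regularization parameter $\lambda>0$. Ridge regression on the normalized states $a_n/\sqrt N$, with an unpenalized bias, is equivalent to the least squares support vector machine

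$$
\begin{bmatrix}0&\mathbf 1^{\mathsf T}\\ \mathbf 1&K+\lambda I\end{bmatrix}
\begin{bmatrix}\beta\\ \alpha\end{bmatrix}
=\begin{bmatrix}0\\ h\end{bmatrix}, \tag{6.1}
$$

where $K$ is the Gram matrix of the training states (Suykens, Van Gestel, De Brabanter, De Moor, & Vandewalle, 2002). Since $K+\lambda I$ is positive definite, this system is invertible. The test output is thus a continuous function of finitely many kernel values. Under the assumptions of theorem 1, the output of the trained ESN therefore converges almost surely to that of the machine built on the recursive kernel.

**6.2 Memory Capacity.** For completeness, we recover the remaining analytical result of Hermans and Schrauwen, using the projection argument of Dambre, Verstraeten, Schrauwen, and Massar (2012). Take the linear kernel with $\sigma<1$, $\sigma_i>0$, and $\sigma_b=0$. Let the scalar inputs $x(-l)$, $l\ge0$, be independent with mean 0 and variance 1, so that they are orthonormal random variables. Finitely many bounded support series $y_j$ give the features

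$$
\kappa^{(\infty)}(x,y_j)=\sigma_i^2\sum_{l\ge0}\sigma^{2l}\,y_j(-l)\,x(-l).
$$

Let $P$ be the orthogonal projection onto their span. The squared correlation between $x(-l)$ and its best linear reconstruction is $\|Px(-l)\|^2$. The memory capacity is the sum of these numbers over $l$, which by Parseval's identity is the rank of $P$. It thus equals the number of support series precisely when they are linearly independent. This is the case in which the matrix inverted in the original computation is invertible.

## 7 Conclusion

With gaussian weights and a fixed horizon, the Monte Carlo picture of a reservoir can be taken literally. In suitable coordinates, the neurons are independent samples in a space of fixed dimension. Recurrence affects only the points at which those samples are evaluated, and compactness suffices to pass to the limit.

Our argument relies on rotation invariance, so it does not cover nongaussian or sparse weights. It also gives no information on runs whose length is comparable to the number of neurons, where the rotation no longer lowers the dimension appreciably.
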